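\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\def\E{{\bf E}}
\def\P{{\bf P}}
\def\de{{\rm d}}
\def\I{{\bf 1}}
\def\ii{{\rm i}}
\def\id{{\rm id}}
\def\TV{{\rm TV}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\cC{{\mathcal C}}
\def\cP{{\mathcal P}}

\numberwithin{equation}{section}
\title{Estimation of the speed of a discretely observed telegraph process in a periodic medium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A telegraph process with constant switching rate $\lambda$ and unknown $1$-periodic speed $c(x)$ is observed without error at the times $i\Delta$, $i=0,\ldots,n$, where $\Delta$ is bounded and $T=n\Delta\to\infty$. The speed is bounded away from zero and lies in a ball of the Sobolev space $W^{s,r}$, with $s\ge1$ an integer and $2<r<\infty$. We show that the estimation of $c$ is governed by the rational approximations of $\alpha=\Delta/L$, where $L$ is the time needed to cross one period. We construct an estimator which uses neither $L$ nor $\lambda$, and give its $L^2$ rate in probability by one formula, valid for every mesh. This rate is minimax up to a constant factor, unless $\alpha$ is very close, but not equal, to a fraction with small denominator. It is $n^{-s}T^{s/(2s+4)}$ for most meshes, which is faster than $n^{-1/2}$, and $n^{-s/(2s+1)}$ for a fixed rational $\alpha$. For a fixed irrational $\alpha$ with finite irrationality exponent $\mu$ we compute the lower limit of the exponent of the rate. It exceeds $1/2$ exactly when $\mu<2s(s+1)$. If $\Delta\to0$, then $\lambda$ can still be estimated efficiently.

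\medskip
\noindent {\bf key words:} telegraph process, discrete observations, minimax rate, small divisors, Diophantine approximation.
\end{abstract}

\section{Introduction}
The telegraph process of Goldstein (1951) and Kac (1974) is the simplest random motion with finite speed. A particle travels along the line and turns back at the events of a Poisson process $N$ of rate $\lambda>0$. In an inhomogeneous medium the speed depends on the position, and the motion solves
\begin{equation}\label{model}
X(t)=\int_0^t c(X(u))V(u)\,\de u,\qquad V(t)=V(0)(-1)^{N(t)},
\end{equation}
where $V(0)$ is a fair random sign independent of $N$. Probabilistic studies of this model include Masoliver and Weiss (1994) and Ratanov (1999). The function $c$ has the role that the volatility function has for a diffusion.

Statistical work has concentrated on the switching rate. Iacus (2001) used continuous observations. De Gregorio and Iacus (2008, 2011) studied pseudo-likelihood and change point estimators from discrete ones. Iacus and Yoshida (2009) obtained an efficient estimator of $\lambda$, under the sole conditions $\Delta\to0$ and $n\Delta\to\infty$, by counting the sampling intervals which contain no switch. In these papers the speed is a constant. As Iacus and Yoshida point out, it then poses no statistical problem, because one interval without a switch reveals it. Nonparametric results for piecewise deterministic processes, such as Aza\"is and Muller-Gueudin (2016) and Krell and Schmisser (2021), concern the jump rate when the flow is known and the jumps are observed. For scalar diffusions, on the other hand, it is well understood how accurately a volatility function of smoothness $s$ can be estimated. The rate is $n^{-s/(2s+1)}$ at high frequency (Hoffmann, 1999) and $n^{-s/(2s+3)}$ at any fixed mesh (Gobet {\it et al.}, 2004). We know of no corresponding result for \eqref{model}.

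Our purpose is to find the optimal rate for a $1$-periodic speed $c$ of integer Sobolev smoothness $s$, given $X_i=X(i\Delta)$, $0\le i\le n$. The mesh $\Delta=\Delta_n$ is bounded and $T=n\Delta\to\infty$, so low and high frequency sampling are both covered. Put $L=\int_0^1\de x/c(x)$ and $\alpha=\Delta/L$, and let $d(x)$ be the distance from $x$ to the nearest integer. The rate is given by
\begin{equation}\label{rate}
\begin{gathered}
\rho_n(\alpha)^2=\min_{1\le K\le n}\Big\{K^{-2s}+\sum_{1\le k<K}\sigma_k(\alpha)^2\Big\},\\
\sigma_k(\alpha)=\frac1{\sqrt T}\min\Big\{1,\frac{k\Delta}{n^{s+1}\,d(k\alpha)}\Big\},
\end{gathered}
\end{equation}
with $\sigma_k=T^{-1/2}$ when $d(k\alpha)=0$. One estimator attains $\rho_n(\alpha)$ for all $\alpha$. No estimator does better, even with $L$ and $\lambda$ known, provided that for large $n$
\begin{equation}\label{A}
0<d(q\alpha)<\frac{(\log T)^2}{n}\quad\text{holds for no integer}\quad 1\le q\le\frac{(\log T)^2}{\Delta}.
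\end{equation}
For fixed $\Delta$, every $\alpha$ which is not a Liouville number satisfies \eqref{A}, including the rationals. Some condition of this kind is needed (Remark \ref{remA}). Here are some of the minimax rates that we obtain.
\begin{center}
\begin{tabular}{ll}
\hline
$\alpha=\Delta/L$ & minimax rate\\
\hline
fixed and rational & $n^{-s/(2s+1)}$\\
fixed and badly approximable & $n^{-s(2s+3)/(2s+4)}$\\
most values (Theorem \ref{thex}(ii)) & $n^{-s}T^{s/(2s+4)}$\\
$(1+1/n)/q$, with $q$ an integer & $n^{-s}$\\
\hline
\end{tabular}
\end{center}

The two terms in $\sigma_k$ come from two sources of information. The invariant density of $X$ modulo $1$ is proportional to $1/c$, and this gives each Fourier coefficient with error $T^{-1/2}$. An interval without a switch gives the exact equation $\int_{X_{i-1}}^{X_i}\de x/c=\pm\Delta$. Such equations are far more precise, but they barely see the frequencies $k$ for which $k\alpha$ is almost an integer.

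These are the small divisors of circle maps (Arnold, 1961). The closest statistical work is Johnstone and Raimondo (2004), where Diophantine approximation governs the deconvolution of a boxcar in Gaussian white noise. Here there is no noise, the limits of integration depend on the unknown function, and different speeds give laws with mutually singular parts. We also use two ideas from numerical analysis: Monte Carlo integration of the residual of an interpolant (Bakhvalov, 1959), and the fact that interpolation at random points loses no logarithm in $L^2$ when $r>2$ (Krieg and Sonnleitner, 2024).

Section \ref{sec2} collects some properties of the process. Section \ref{sec3} recalls the estimator of Iacus and Yoshida and shows how to recognize the intervals without a switch when $c$ is unknown. Section \ref{sec4} introduces the estimator of $c$ and evaluates its rate. Section \ref{sec5} contains the lower bound.

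\section{The telegraph process in a periodic medium}\label{sec2}
We fix an integer $s\ge1$ and numbers $2<r<\infty$, $H>1$, $\lambda>0$ and $\Delta_0>0$. We always assume that $\Delta\le\Delta_0$ and $T\to\infty$, and we write
$$\beta=s+1,\qquad M=\lceil1/\Delta\rceil,\qquad d_k=d(k\alpha).$$
Norms of periodic functions are taken over one period. The parameter space is
$$\cC=\{c\ \text{$1$-periodic}:\ c\ge1/H,\ \|c\|_r+\|c^{(s)}\|_r\le H\}.$$
It is compact in the supremum norm. Its elements are bounded by a constant $H'$ and have $1/H\le L\le H$. The letter $C$ denotes positive constants depending only on the fixed quantities. Inequalities are claimed for large $n$, and statements in probability are uniform over $\cC$.

Define the normalized travel time and the map which describes one step to the right:
$$\theta(x)=\frac1L\int_0^x\frac{\de z}{c(z)},\qquad \Phi(x)=\theta^{-1}(\theta(x)+\alpha).$$
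Then $\theta(x+1)=\theta(x)+1$, and $\theta'$ is bounded in $W^{s,r}$ and bounded away from zero. By the chain rule, inversion and composition preserve these properties, with uniform bounds. The process
$$Y(t)=\theta(X(t))=\frac1L\int_0^tV(u)\,\de u$$
is a telegraph process with constant speed. Put $Y_i=Y(i\Delta)$, and let $N_i$ be the number of switches in the $i$-th step $((i-1)\Delta,i\Delta]$. The step is {\it free} if $N_i=0$. A free step is {\it forward} or {\it backward} according to the sign of $V$.

\begin{lemma}\label{leminc}
(a) Given $V(0),N_1,\ldots,N_n$, the increments $Y_i-Y_{i-1}$ are independent. They equal $\pm\alpha$ on free steps. Otherwise they are distributed as $\pm\alpha(2U-1)$, where $U$ has the law ${\rm Beta}(\lfloor N_i/2\rfloor+1,\lceil N_i/2\rceil)$. The density of such an increment has supremum and total variation at most $N_i/\alpha$.

(b) The uniform law is invariant for the Markov process $(Y(t)\bmod1,V(t))$. From any initial state, the law at time $t$ is within $Ce^{-t/C}$ of it in total variation.
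\end{lemma}
\begin{proof}
In (a), $U$ is the sum of alternate spacings of $N_i$ uniform points. Its density is unimodal and at most $N_i$. In (b), invariance follows from the symmetry of the motion under rotations and reflection. Consider the paths with exactly one or exactly two switches in $[0,H]$. The computation in (a) and $H/L\ge1$ show that the transition law at time $H$ dominates $1/C$ times the uniform law. This is Doeblin's condition.
\end{proof}

Let $\cP$ be the union of the sets $Y_i+\Z$ over those $i\le n/3-M$ for which the steps $i+1,\ldots,i+M$ are all free and forward.

\begin{lemma}\label{lemgap}
There are events $\Omega_n$ with $\P(\Omega_n)\to1$ such that, for every closed interval $I$,
$$\P(\Omega_n,\ I\cap\cP=\emptyset)\le e^{-n|I|/C}.$$
\end{lemma}
\begin{proof}
The first $n/3$ steps contain at least $T/C$ disjoint blocks of $3M+\lceil H/\Delta\rceil+3$ steps. Call a block successful if $V=-1$ after its first $M$ steps, there is exactly one switch in the next $M$ steps, and there is none later in the block. Given the past, this has probability at least $1/C$. Let $\Omega_n$ be the event that some block is successful.

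Consider a successful block. Condition on the step which contains the last switch and on the value $y$ of $Y$ at the beginning of that step. Then $\cP$ contains a progression of difference $\alpha$ and length at least $1+3\alpha$, whose first term is uniform on $[y-\alpha,y+\alpha]$. In particular, $\cP$ meets $I$ on $\Omega_n$ if $|I|\ge\alpha$. If $|I|<\alpha$, the progression hits the first integer translate of $I$ to the right of $y+\alpha$ with probability $|I|/\alpha$. All blocks therefore miss $I$ with probability at most $(1-|I|/(C\alpha))^{T/C}$. Finally, $T/\alpha=nL$.
\end{proof}

\section{Previous results and the estimation of $\lambda$}\label{sec3}
The number $n_0$ of free steps is binomial with parameters $n$ and $e^{-\lambda\Delta}$. Iacus and Yoshida (2009) proved that, as $\Delta\to0$ and $T\to\infty$,
\begin{equation}\label{IY}
\hat\lambda_n=-\frac1\Delta\log\frac{n_0}n\qquad\text{satisfies}\qquad\sqrt T(\hat\lambda_n-\lambda)\overset{d}{\to}N(0,\lambda).
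\end{equation}
This variance is optimal even when $N$ is observed continuously. With a constant speed $v$, the free steps are those with $|X_i-X_{i-1}|=v\Delta$. With an unknown speed function they have to be found from the data.

Consider the points $Q_i=(X_{i-1},X_i)$ and their translates by $(k,k)$, $k\in\Z$. They lie on or below the graph of $\Phi$, and the forward free steps lie on it. For each $i$, take all the segments which join two of these points whose abscissae are on opposite sides of $X_{i-1}$ and within $n^{-3/4}$ of it. We declare step $i$ free and forward if none of these segments passes more than $n^{-10/9}$ above $Q_i$. Backward steps are found by applying the same rule to $-X$.

\begin{theorem}\label{thclass}
With probability tending to one, uniformly over $\cC$, this rule classifies all $n$ steps correctly. Consequently, if $\Delta\to0$, then \eqref{IY} remains true when $n_0$ is replaced by the number of steps declared free.
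\end{theorem}
\begin{proof}
The derivative $\Phi'$ is bounded in $W^{1,2}$, so it is H\"older continuous of order $1/2$. A chord of $\Phi$ over an interval of length at most $2n^{-3/4}$ is thus within $Cn^{-9/8}=o(n^{-10/9})$ of the graph. Hence every forward free step is accepted.

By Lemma \ref{lemgap} and a union bound, with probability tending to one every open interval of length $n^{-3/4}$ meets $\theta^{-1}(\cP)$. An accepted step then has $\Phi(X_{i-1})-X_i\le2n^{-10/9}$, and so
$$Y_i-Y_{i-1}\ge\alpha-Cn^{-10/9}.$$
A backward free step cannot satisfy this, since $n\alpha\to\infty$. By Lemma \ref{leminc}, the expected number of steps with a switch which satisfy it is at most $C\lambda Tn^{-10/9}/\alpha\le Cn^{-1/9}$. The backward rule is treated by symmetry.
\end{proof}

\section{An estimator of the speed}\label{sec4}
\subsection{The estimator and its rate}
The first third of the sample provides a coordinate in which a forward free step is almost a translation. The last third is used to estimate the invariant density in that coordinate.

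Choose $\tilde c\in\cC$ such that
\begin{equation}\label{pilot}
\int_{X_{i-1}}^{X_i}\frac{\de x}{\tilde c(x)}=\Delta\quad\text{for all steps $i\le n/3$ declared free and forward.}
\end{equation}
By compactness, $\tilde c$ can be taken to be a measurable function of these constraints. Let $\tilde L$, $\tilde\theta$ and $\tilde\alpha$ correspond to $\tilde c$. Put $\tilde d_k=d(k\tilde\alpha)$ and $e_k(y)=e^{-2\pi\ii ky}$. Let $\mathcal J$ be the set of multiples $i$ of $M$ in $[2n/3,n-M]$ for which the steps $i+1,\ldots,i+M$ are all declared free and forward. Define $\hat h_k$ as the average over $i\in\mathcal J$ of
\begin{equation}\label{zeta}
\begin{cases}
e_k(\tilde\theta(X_i)) & \text{if }\tilde d_k\le k\Delta n^{-\beta},\\[4pt]
\dfrac{e_k(\tilde\theta(X_{i+M}))-e_k(\tilde\theta(X_i)+M\tilde\alpha)}{1-e_k(M\tilde\alpha)} & \text{if }k\Delta n^{-\beta}<\tilde d_k\le\dfrac1{2M},\\[8pt]
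0 & \text{otherwise.}
\end{cases}
\end{equation}
Let $K$ attain the minimum in \eqref{rate} for $\tilde\alpha$, and put $\hat h=1+2\,{\rm Re}\sum_{1\le k<K}\hat h_k\bar e_k$. The estimator $\hat c_n$ is defined by
$$\frac1{\hat c_n(x)}=\frac{\hat h(\tilde\theta(x))}{\tilde c(x)},\quad\text{truncated to }[1/H',H].$$
If $\tilde c$ does not exist or $\mathcal J$ is empty, put $\hat c_n=1$. The construction uses the class $\cC$, but not $L$ or $\lambda$.

\begin{theorem}\label{thup}
Let $\Delta\le\Delta_0$ and $n\Delta\to\infty$. Then, with $\alpha=\Delta/L(c)$,
$$\lim_{A\to\infty}\limsup_{n\to\infty}\ \sup_{c\in\cC}\P_c\big(\|\hat c_n-c\|_2>A\rho_n(\alpha)\big)=0.$$
\end{theorem}
\begin{proof}
By Theorem \ref{thclass} we may use the true classification of the steps. Then $\tilde c$ exists, because $c$ satisfies \eqref{pilot}, and it depends only on the path up to time $T/3$. Put $u=\tilde\theta\circ\theta^{-1}$ and
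$$w_m(y)=u(y+m\alpha)-u(y)-m\tilde\alpha,\qquad 1\le m\le M.$$
These functions are periodic, vanish on $\cP$, and have $\|w_m^{(\beta)}\|_r\le C$. Let $G(y)$ be the least number such that $[y,y+G(y)]$ contains $\beta$ points of $\cP$. By Rolle's theorem,
$$|w_m(y)|\le G(y)^{\beta-1}\int_y^{y+G(y)}|w_m^{(\beta)}|.$$
The right side is at most $G(y)^\beta$ times the Hardy--Littlewood maximal function of $w_m^{(\beta)}$. The maximal theorem and H\"older's inequality give $\|w_m\|_2\le C\|G^\beta\|_{2r/(r-2)}$. Lemma \ref{lemgap}, applied to $\beta$ disjoint intervals, gives $\P(\Omega_n,\ G(y)>x)\le\beta e^{-nx/C}$. Therefore
$$\Gamma:=1+n^\beta\max_{m\le M}\|w_m\|_2=O_P(1).$$
Since $\int_0^1w_M=M(\alpha-\tilde\alpha)$, we have $|\alpha-\tilde\alpha|\le\Gamma\Delta n^{-\beta}$. So $\max\{1,d_kn^\beta/(k\Delta)\}$ changes by at most $\Gamma$ when $\alpha$ is replaced by $\tilde\alpha$, and
\begin{equation}\label{stab}
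\rho_n(\tilde\alpha)\le(1+\Gamma)\rho_n(\alpha).
\end{equation}

Let $h=(u^{-1})'$. This function is bounded in $W^{s,2}$, and its Fourier coefficients are $h_k=\int_0^1e_k(u(y))\,\de y$. Moreover $1/c=(L/\tilde L)\,h(\tilde\theta)/\tilde c$ and $|L/\tilde L-1|\le C\Gamma n^{-\beta}$. Hence
\begin{equation}\label{split}
\|\hat c_n-c\|_2^2\le C\Big(\Gamma^2n^{-2\beta}+K^{-2s}+\sum_{1\le k<K}|\hat h_k-h_k|^2\Big).
\end{equation}

For $i\in\mathcal J$ we have $Y_{i+M}=Y_i+M\alpha$, so \eqref{zeta} is a periodic function $\zeta_k$ of $Y_i$. In the first two cases $\int_0^1\zeta_k=h_k$ exactly. In the second case this holds because $e_k(u(y+M\alpha))$ and $e_k(u(y))$ have the same integral. In that case the modulus of the numerator is at most $2\pi k|w_M(Y_i)|$, and that of the denominator is at least $4M\tilde d_k$. In both cases, then,
$$\|\zeta_k\|_2\le C\Gamma\sqrt T\sigma_k(\tilde\alpha).$$

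Condition on the path up to time $T/3$. By Lemma \ref{leminc}(b) we may treat the last third as stationary, at a cost $Ce^{-T/C}$ in probability. Then $Y_i\bmod1$ is uniform and independent of the event $\{i\in\mathcal J\}$. The variables $\I_{\{i\in\mathcal J\}}(\zeta_k(Y_i)-h_k)$, with $i$ a multiple of $M$, are therefore centred. There are at most $CT$ of them, and they are exponentially $\varphi$-mixing. Correlations are at most $2\sqrt\varphi$ (Ibragimov, 1962), so the sum of these variables has second moment at most $CT\|\zeta_k\|_2^2$. The same inequality shows that $|\mathcal J|\ge T/C$ with probability tending to one. By Markov's inequality, the first two cases contribute $O_P(\Gamma^2\sum_{k<K}\sigma_k(\tilde\alpha)^2)$ to \eqref{split}.

It remains to treat the third case. At $z=u(y)$ we have
$$|u^{-1}(z+m\tilde\alpha)-u^{-1}(z)-m\alpha|\le C|w_m(y)|.$$
Parseval's identity gives
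$$\sum_{k\ge1}k^{-2}|h_k|^2\,|e_k(m\tilde\alpha)-1|^2\le C\Gamma^2n^{-2\beta},\qquad 1\le m\le M.$$
If $\tilde d_k>1/(2M)$, then $M\ge2$ and $|M^{-1}\sum_{m=1}^Me_k(m\tilde\alpha)|\le(M\sin\frac\pi{2M})^{-1}\le1/\sqrt2$. The average of $|e_k(m\tilde\alpha)-1|^2$ over $m$ is then at least $2-\sqrt2$. As $K\le n$, the third case contributes at most $C\Gamma^2n^{-2s}$. Since $\rho_n\ge n^{-s}$, the theorem follows from \eqref{stab} and \eqref{split}.
\end{proof}

\subsection{The rate in explicit form}
We write $\asymp$ for equality up to constant factors.

\begin{theorem}\label{thex}
Let $L$ be fixed, $\Delta\le\Delta_0$, $n\Delta\to\infty$ and $\alpha=\Delta/L$.

(i) If $\alpha=a/q$ in lowest terms, with $q\le(\log T)^2/\Delta$, then \eqref{A} holds and
$$\rho_n\asymp\min\{q^{-s},(qT)^{-s/(2s+1)}\}.$$

(ii) Put $K_*=nT^{-1/(2s+4)}$ and fix $0<\kappa<1$. If $d_k\ge\kappa/K_*$ for all $1\le k\le K_*$, then \eqref{A} holds and, with constants depending on $\kappa$,
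$$\rho_n\asymp n^{-s}T^{s/(2s+4)}.$$
The hypothesis holds for all but a fraction $C\kappa$ of the meshes in $[\Delta/2,\Delta]$. For small $\kappa$, it also holds when $\alpha$ is fixed and $\inf_kkd_k>0$.

(iii) If $\alpha=(1+1/n)/q$ with $q=q_n$ a positive integer, then $\rho_n\asymp n^{-s}$.
\end{theorem}
\begin{proof}
(i) Every nonzero $d_k$ is at least $1/q$, which gives \eqref{A}. Let $K=\max\{q,\lceil(qT)^{1/(2s+1)}\rceil\}$, so that $K/n\le CT^{-1/2}$. The sum of $d_k^{-2}$ over the $k<K$ not divisible by $q$ is at most $CqK$. The corresponding $\sigma_k^2$ add up to at most
$$CK^{-2s}(K/n)^{2\beta}(q\Delta)^2\frac K{qT}=o(K^{-2s}).$$
The multiples of $q$ below $K$ contribute $\lfloor(K-1)/q\rfloor/T\le CK^{-2s}$. On the other hand,
\begin{equation}\label{res}
\sum_{k\le K,\ q|k}\sigma_k^2\ge\frac K{2qT}\ge\frac12K^{-2s}.
\end{equation}
Thus $\rho_n\asymp K^{-s}$.

(ii) Condition \eqref{A} is immediate. Note that $T^{-1}K_*^4\Delta^2n^{-2\beta}=K_*^{-2s}\le1/T$. The points $k\alpha$, $0\le k\le K_*$, are $\kappa/K_*$ apart modulo $1$. So $\sum_{1\le k\le K_*}d_k^{-2}\le CK_*^2/\kappa^2$, which gives the upper bound. By Dirichlet's theorem some $q\le2K_*/\kappa$ has $d_q<\kappa/K_*$. Then $q>K_*$ and $\sigma_q\ge K_*^{-s}$. The lower bound follows from $\rho_n\ge\min\{q^{-s},\sigma_q\}$.

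As the mesh ranges over $[\Delta/2,\Delta]$, the number $K_*$ changes by a bounded factor, and $K_*\alpha\to\infty$. Every exceptional value of the mesh divided by $L$ is thus within $C\kappa/(kK_*)$ of a fraction $a/k$ with $k\le CK_*$ and $1\le a\le2k\alpha$. These intervals have total length at most $C\kappa\alpha$. The last assertion is clear.

(iii) Here $T\asymp n/q$. Take $K=\lfloor n/2\rfloor$. For $k<K$ we have $d_k=k/(qn)$ if $q|k$, and $d_k\ge d(k/q)/2$ otherwise. Each block of $q$ consecutive frequencies therefore contributes at most $Cn^{-2s}/T$, and there are at most $CT$ blocks.
\end{proof}

The irrationality exponent of an irrational $\alpha$ is the supremum $\mu$ of the numbers $\nu$ such that $|\alpha-a/q|\le q^{-\nu}$ for infinitely many fractions. It is at least $2$, and it equals $2$ for almost every $\alpha$. Liouville numbers are those with $\mu=\infty$.

\begin{theorem}\label{thmu}
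Let $\Delta$ be fixed, and let $\alpha$ be irrational with $\mu<\infty$. Then \eqref{A} holds and
$$\liminf_{n\to\infty}\frac{\log(1/\rho_n)}{\log n}=\mathcal E(\mu):=\max\Big\{\frac{s(2s+3)}{2s+2\mu},\ \frac s{2s+1}\Big(1+\frac{s+1}\mu\Big)\Big\}.$$
In particular, this lower limit exceeds $1/2$ if and only if $\mu<2s(s+1)$.
\end{theorem}
\begin{proof}
The function $\mathcal E$ is continuous and strictly decreasing. Both expressions equal $1/2$ at $\mu=2s\beta$. The first is the larger one on $[2,2s\beta]$, and the second is the larger one beyond. Constants in this proof may depend on $\alpha$ and $\nu$. If $a$ is the integer nearest to $k\alpha$, then
$$\sigma_k^2\asymp n^{-1}\min\{1,n^{-2\beta}|\alpha-a/k|^{-2}\}.$$

Let $\nu>\mu$. Then $|\alpha-a/q|\ge q^{-\nu}/C$ for all fractions, which implies \eqref{A}. A reduced fraction with denominator $q$ equals $a/k$ for at most $K/q$ values $k<K$. The reduced fractions with $Q\le q<2Q$ are $1/(4Q^2)$ apart. The one closest to $\alpha$ contributes at most $C(K/Q)\min\{1,n^{-2\beta}Q^{2\nu}\}$ to $n\sum_{k<K}\sigma_k^2$. The others together contribute at most $CKQ^3n^{-2\beta}$. Summation over dyadic $Q$ gives
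$$\rho_n^2\le K^{-2s}+\frac Cn\Big(K^4n^{-2\beta}+\min\{K^{2\nu}n^{-2\beta},Kn^{-\beta/\nu}\}\Big).$$
Take $K^s\asymp n^{\mathcal E(\nu)}$. Since $\mathcal E(\nu)\le\mathcal E(2)$, the right side is at most $CK^{-2s}$.

Conversely, let $\nu\ge2$ be such that $|\alpha-a/q|\le q^{-\nu}$ infinitely often. For such $q$, all its multiples $k$ have $\sigma_k^2\ge(Cn)^{-1}\min\{1,n^{-2\beta}q^{2\nu}\}$. If $\nu\le2s\beta$, choose $n^{2s+3}\asymp q^{2s+2\nu}$. Then $\sigma_q\ge q^{-s}/C$, so $\rho_n\ge q^{-s}/C$. If $\nu>2s\beta$, choose $n^\beta\asymp q^\nu$. Then $q^{2s}\le Cn$, and as in \eqref{res} we get $\rho_n\ge(qn)^{-s/(2s+1)}/C$. In both cases $\rho_n\ge n^{-\mathcal E(\nu)}/C$ infinitely often. It remains to let $\nu\to\mu$ in the two bounds.
\end{proof}

\section{Optimality of the estimator}\label{sec5}
A single free step can separate two speeds with certainty, so we have to compare mixtures. We shall hide the change of one Fourier coefficient in a small random deformation of the line. The next lemma bounds the cost of doing so. We write $\TV$ for the total variation distance between laws, with values in $[0,1]$.

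Let $\psi$ be a finite vector of periodic $C^1$ functions with $|\psi'(x)|\le1/(n+1)$ for all $x$. Let $\xi$ be a standard Gaussian vector, and put $B_\xi=\id+\xi\cdot\psi$. For $z\in\R^{n+1}$ let $x(\xi,z)=(B_\xi^{-1}(z_i))_{0\le i\le n}$. If $\min B_\xi'\le0$, we give $x(\xi,z)$ a dummy value.

\begin{lemma}\label{lemG}
Let $z,z'\in\R^{n+1}$ and $0<\vartheta\le1/4$. Let $E$ be the set of $\xi$ with $\min B'_\xi>1/2$ such that, at $x=x(\xi,z)$, the matrix $\Psi(x)$ with rows $\psi(x_i)$ has rank $n+1$ and the system $\Psi(x)t=z'-z$ has a solution with $|t|<\vartheta$. Then, for an absolute constant $C$,
$$\TV\big(x(\xi,z),x(\xi,z')\big)\le\P(E^c)+C\vartheta.$$
\end{lemma}
\begin{proof}
The set $E$ is open, and the solution $t=t(x)$ of least norm is a $C^1$ function of $x$. For $|a|\le1/(4\vartheta)$ define $R_a\xi=\xi+at$ on $E$. The map $B_{R_a\xi}$ has positive derivative and sends $x_i$ to $z_i+a(z_i'-z_i)$. So $R_a\xi$ determines $x$, then $t$, and then $\xi$. Thus $R_a$ is injective. Also $x(R_1\xi,z')=x(\xi,z)$.

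Differentiating $B_\xi(x_i)=z_i$ and $\Psi(x)t(x)=z'-z$ gives
$$D_\xi x=-{\rm diag}(1/B'_\xi(x_i))\,\Psi,\qquad\Psi D_xt=-{\rm diag}(t\cdot\psi'(x_i)).$$
The Jacobian of $R_a$ is therefore
$$\det(I+aD_\xi x\,D_xt)=\prod_{i=0}^n\Big(1+a\frac{t\cdot\psi'(x_i)}{B_\xi'(x_i)}\Big)\ge e^{-4|a|\vartheta}.$$
By a change of variables, for Borel sets $E'\subset E$,
$$\P(\xi\in R_aE')\ge\E\big[\I_{E'}\exp(-a\,\xi\cdot t-a^2\vartheta^2/2-4|a|\vartheta)\big].$$
With $a=-1/(4\vartheta)$ and $E'=E$ this gives $\E[\I_Ee^{\xi\cdot t/(4\vartheta)}]\le C$. Hence $\E[\I_E(\xi\cdot t)_+]\le C\vartheta$. Now take $a=1$ and $E'=E\cap\{x(\xi,z)\in A\}$, for any Borel set $A$. Using $e^{-y}\ge1-y_+$ we obtain
$$\P(x(\xi,z')\in A)\ge\P(x(\xi,z)\in A)-\P(E^c)-C\vartheta,$$
as required.
\end{proof}

Let $\cC_L$ be the set of $c\in\cC$ with $\int_0^1\de x/c=L$.

\begin{theorem}\label{thlow}
Fix $L\in(1/H,H)$. Let $\Delta\le\Delta_0$ and $n\Delta\to\infty$, and suppose that $\alpha=\Delta/L$ satisfies \eqref{A}. There is $a_0>0$, depending only on $s,r,H,\lambda,\Delta_0$ and $L$, such that
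$$\liminf_{n\to\infty}\ \inf_{\hat c}\ \sup_{c\in\cC_L}\P_c\big(\|\hat c-c\|_2\ge a_0\rho_n(\alpha)\big)\ge\frac14.$$
The infimum is over all estimators based on $X_0,\ldots,X_n$. Without \eqref{A}, the same holds with $n^{-s}$ in place of $\rho_n(\alpha)$.
\end{theorem}
\begin{proof}
From Step 2 on, we choose small constants $\varepsilon_1$, $\varepsilon_2$, $\varepsilon_3$, in this order, and then let $n\to\infty$. The constants $C$ do not depend on them. The constants $C_1$ may depend on $\varepsilon_1$.

\medskip\noindent{\it Step 1: the bound $n^{-s}$.}
Fix a nonzero $\phi\in C_c^\infty(0,1)$ and a small $\varepsilon>0$. With independent fair signs $\omega_k$, define $\theta$ by
$$\theta^{-1}(y)=y+\varepsilon n^{-\beta}\sum_{k=0}^{4n-1}\omega_k\phi(4ny-k),\qquad0\le y\le1.$$
Then $c=1/(L\theta')$ is in $\cC_L$. On the cell $[k/(4n),(k+1)/(4n)]$ it depends only on $\omega_k$, and its two versions are at squared $L^2$ distance at least $\varepsilon^2n^{-2s-1}/C$. The data are determined by $Y$ and by the signs of the cells which contain some $Y_i$ modulo $1$. Given these, at least $2n$ signs remain independent and fair. So any estimator has error at least $\varepsilon n^{-s}/C$ with probability tending to one.

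\medskip\noindent{\it Step 2: the prior.}
Under \eqref{A} there are two possibilities. In the {\it resonant case}, $\alpha$ is as in Theorem \ref{thex}(i), and we take $K$ from the proof of that statement. In the {\it nonresonant case},
\begin{equation}\label{A1}
d_k\ge(\log T)^2/n\qquad\text{for all }1\le k\le(\log T)^2/\Delta.
\end{equation}
We then take the least $K\le n$ with $\sum_{k\le K}\sigma_k^2\ge K^{-2s}$, and $K=n$ if there is none. In both cases $\rho_n\le CK^{-s}$. If $K>\varepsilon_3n$, Step 1 proves the theorem. So assume that $K\le\varepsilon_3n$. Choose $0\le\gamma_k\le\sigma_k$, for $k\le K$, with $\sum\gamma_k^2=K^{-2s}/2$. In the resonant case we use only multiples of $q$, as \eqref{res} allows. With independent fair signs $\omega_k$, put
$$F=\id+f,\qquad f(x)=\varepsilon_2\sum_{k\le K}\omega_k\gamma_k\frac{\sin2\pi kx}{2\pi k}.$$
The prior is $c=1/(L\theta')$, where $\theta=F\circ B$ and $B=\id+b$ is independent of $\omega$.

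In the resonant case let $b=0$. In the nonresonant case let $b=\xi\cdot\psi$, where $\psi$ consists of two families. The first is the real orthonormal trigonometric basis up to frequency $n^4$, with the functions of frequency $k$ multiplied by $a_k$, where
$$a_k^2=\frac{\varepsilon_1^2}{Tn^{2\beta}}\Big(1+\frac{k^2}{n^2}\Big)^{-\beta-1}\Big(1+\frac{d_k^2}{\Delta^2}\Big)^{-1}.$$
The second consists of the functions $n^{-1/4}2^{-j\beta}\varphi_{jk}$, with $n\le2^j\le n^4$ and $0\le k<2^j$. Here $\varphi_{jk}$ is the periodization of $\varphi(2^jx-k)$, and $\varphi$ is a compactly supported orthonormal scaling function of class $C^\beta$ which reproduces polynomials of degree less than $\beta$ (Daubechies, 1992). In particular $\sum_k\varphi_{jk}=1$.

By Dirichlet's theorem there is a reduced fraction with $q\le n$ and $|\alpha-a/q|<1/(qn)$. By \eqref{A1}, $q>1/\Delta$. For $q$ consecutive values of $k$, the points $k\alpha$ are within $1/q$ of $q$ equally spaced points of the circle. Over such a block, $(1+d_k^2/\Delta^2)^{-1}$ has sum at most $Cq\Delta$. Its sum over $n$ consecutive values is thus at most $CT$. It follows that
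$$\sum_ka_k^2k^{2m}\le C\varepsilon_1^2n^{2(m-\beta)},\qquad0\le m\le\beta.$$
Consequently $|\psi'|\le C(\varepsilon_1+n^{-1/4})n^{-s}\le1/(n+1)$. We now apply Gaussian tail bounds to polynomially many variables, using Bernstein's inequality for the trigonometric part. With probability tending to one,
\begin{equation}\label{bsup}
\|b^{(m)}\|_\infty\le n^{m-\beta}\log n,\qquad0\le m\le\beta,
\end{equation}
and the second family contributes only $o(n^{m-\beta})$ to this norm.

Khintchine's inequality gives $\E\|f^{(\beta)}\|_r^r\le C\varepsilon_2^r$. The first family contributes at most $C\varepsilon_1n^{m-\beta}$ to $\E\|b^{(m)}\|_r$. Also $\|F''\|_\infty\le Cn$, and $\theta'-F'=F'(B)b'+F'(B)-F'$. Hence, in both cases, with probability at least $0.95$ we have $\|\theta'-1\|_{W^{s,r}}\le C(\varepsilon_1+\varepsilon_2)$ and
\begin{equation}\label{member}
c\in\cC_L,\qquad\|\theta'-F'\|_2\le Cn^{-s}.
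\end{equation}

\medskip\noindent{\it Step 3: reduction to one sign.}
Start $Y$ from an independent point $Y_0$, uniform on $[-\alpha,\alpha]$, and let $X_i=\theta^{-1}(Y_i)$. This is allowed: $X-X_0$ solves \eqref{model} with speed $c(X_0+\cdot)$, and the class and the loss are invariant under translation. Let $P_\omega$ be the law of $(X_0,\ldots,X_n)$ given $\omega$. We shall prove that
\begin{equation}\label{goal}
\TV(P_\omega,P_{\tilde\omega})\le0.1\quad\text{if $\omega$ and $\tilde\omega$ differ in one sign.}
\end{equation}

The theorem then follows by Assouad's argument (see Tsybakov, 2009). We may assume that $1/H\le\hat c\le H'$. Let $\hat\omega_k$ be the sign of the $k$-th cosine coefficient of $1/\hat c$. By \eqref{goal}, $\P(\hat\omega_k\ne\omega_k)\ge0.45$. So with probability at least $0.35$ the wrong signs carry a tenth or more of $\sum\gamma_k^2$. In that event $\|1/(L\hat c)-F'\|_2\ge\varepsilon_2K^{-s}/7$. By \eqref{member}, with probability at least $0.3$ we have $c\in\cC_L$ and
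$$C\|\hat c-c\|_2\ge\varepsilon_2K^{-s}/7-Cn^{-s}\ge\varepsilon_2K^{-s}/8,$$
provided that $\varepsilon_3$ is small.

\medskip\noindent{\it Step 4: comparison of the two flows.}
Let $\tilde F=F+g$ correspond to $\tilde\omega$. In the rest of the proof, for $l\in\Z$,
$$\Phi^l=F^{-1}(F+l\alpha),\qquad\tilde\Phi^l=\tilde F^{-1}(\tilde F+l\alpha),\qquad W_l=\tilde\Phi^l\circ\Phi^{-l}-\id.$$
Put $\eta=\varepsilon_2T^{-1/2}$ and $w=\eta\Delta n^{-\beta}$. Let $\Sigma(a)$ be the complex strip $|{\rm Im}\,z|\le a/n$. We have $\sum\gamma_k\le1$, $\gamma_k\le\min\{T^{-1/2},1/K\}$ and $\varepsilon_2\gamma_kd_k/k\le w$. So on $\Sigma(1)$,
\begin{equation}\label{fg}
\begin{gathered}
|f'|\le0.01,\qquad|f(z+\alpha)-f(z)|\le CKw,\\
|g'|\le C\min\{\eta,1/K\},\qquad|g(z+\alpha)-g(z)|\le Cw.
\end{gathered}
\end{equation}
The first line also holds for $f+g$. Thus $F$ and $\tilde F$ are bi-Lipschitz on $\Sigma(1)$, and they are real on the real line. All the maps $\Phi^l$ and $\tilde\Phi^l$ are holomorphic on $\Sigma(0.9)$, and they multiply $|{\rm Im}\,z|$ by at most $1.03$.

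From $F(\Phi z)-F(z+\alpha)=f(z)-f(z+\alpha)$ we get $|\Phi z-z-\alpha|\le CKw$, and likewise for $\tilde\Phi$. By \eqref{fg}, $|g(\Phi z)-g(z)|\le Cw$. Summing along an orbit gives, on $\Sigma(0.8)$,
\begin{equation}\label{orbit}
|\Phi^lz-z-l\alpha|\le C|l|Kw,\qquad|g(\Phi^lz)-g(z)|\le C|l|w.
\end{equation}
Since $\tilde F(z+W_l(z))-\tilde F(z)=g(\Phi^{-l}z)-g(z)$, we also have $|W_l|\le C|l|w$ there. Next,
$$W_{l+1}(\Phi z)-W_l(z)=\big[\tilde\Phi(z+W_l(z))-\tilde\Phi(z)-W_l(z)\big]+W_1(\Phi z).$$
Cauchy's estimates give $|\tilde\Phi'-1|\le CnKw$ and $|W'_{l+1}|\le Cn(|l|+1)w$ on $\Sigma(0.7)$. Hence, on $\Sigma(0.6)$,
$$|W_{l+1}(z+\alpha)-W_l(z)|\le Cw+C(|l|+1)nKw^2.$$
For $|l|\le(\log T)^2/\Delta$ we have
\begin{equation}\label{tiny}
(|l|+1)Kw\le C(\log T)^2\,T^{-1/2}n^{-s}=o(1/n).
\end{equation}
Cauchy's estimates now give, for these $l$, for real $x$ and for $m\le\beta+1$,
\begin{equation}\label{W}
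|W_l^{(m)}(x)|\le C|l|wn^m,\qquad|W_{l+1}^{(m)}(x+\alpha)-W_l^{(m)}(x)|\le Cwn^m.
\end{equation}

\medskip\noindent{\it Step 5: the starting points of the runs.}
Let $i_1<\cdots<i_J$ be the steps with a switch, and put $i_0=0$ and $i_{J+1}=n+1$. Run $j$ consists of the $\ell_j=i_{j+1}-i_j$ indices $i_j\le i<i_{j+1}$. Put $\tau_j=1+\ell_j\Delta$, and $\nu_j=N_{i_j}$ with $\nu_0=1$. We have $\E N_i^2\le C\Delta$, and the waiting time for a switch is exponential. So with probability at least $0.99$,
\begin{equation}\label{counts}
\sum_{j=0}^J\nu_j^2e^{\lambda\tau_j/2}\le CT.
\end{equation}
The law of $(V(0),N_1,\ldots,N_n)$ does not depend on $\omega$. From now on we condition on a value of this vector which satisfies \eqref{counts}.

Put $Z_i=F^{-1}(Y_i)$, so that $X_i=B^{-1}(Z_i)$. Let $S=(S_j)_{0\le j\le J}$, where $S_j=Z_{i_j}$. The vector $Z=Z(S)$ is obtained from $S$ by iterating $\Phi^{\pm1}$ along each run. Define $\tilde Z(S)$ in the same way with $\tilde\Phi$. Let $\Pi$ and $\tilde\Pi$ be the laws of $S$ under $\omega$ and $\tilde\omega$. Under $\Pi$, the sequence $S$ is the Markov chain
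\begin{equation}\label{chain}
F(S_j)=F(S_{j-1})+l\alpha+D_j,\qquad l=\pm(\ell_{j-1}-1),
\end{equation}
with $S_{-1}=0$ and $\ell_{-1}=1$. The variables $D_j$ are independent and have the rescaled Beta laws of Lemma \ref{leminc}. We claim that
\begin{equation}\label{hell}
\TV(\Pi,\tilde\Pi)\le C\varepsilon_2+o(1).
\end{equation}

Given $S_{j-1}=z$, consider $\tilde F(S_j)-\tilde F(z)-l\alpha$. It is distributed as $D_j$ under $\tilde\Pi$ and as $\Lambda(D_j)$ under $\Pi$, where
$$\Lambda(y)=y+g\big(F^{-1}(F(z)+l\alpha+y)\big)-g(z).$$
By \eqref{fg} and \eqref{orbit}, $|\Lambda'-1|\le C\eta$ and $|\Lambda(\pm\alpha)\mp\alpha|\le C\ell_{j-1}w$. Write $\Lambda=\Lambda_1\circ\Lambda_0$, where $\Lambda_1$ is affine and $\Lambda_0$ fixes $\pm\alpha$. Then $\Lambda_0'$ and both ratios $(\alpha\pm\Lambda_0(y))/(\alpha\pm y)$ are $1+O(\eta)$. So $\Lambda_0$ changes the logarithm of the Beta density by at most $C\nu_j\eta$. By the bound on the variation of this density, $\Lambda_1$ changes the law of $D_j$ by at most $C\nu_j\ell_{j-1}w/\alpha$ in total variation.

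The squared Hellinger distance between the two transition laws is thus at most $C(\nu_j^2\eta^2+\nu_j\ell_{j-1}w/\alpha)$, uniformly in $z$. Such bounds add along a Markov chain. By \eqref{counts} their sum is at most $C\varepsilon_2^2+C\eta n^{-s}$, which proves \eqref{hell}.

In the resonant case $f$ and $g$ have period $1/q$. Then $\Phi=\tilde\Phi=\id+\alpha$, and \eqref{hell} gives \eqref{goal}. We assume \eqref{A1} from now on.

\medskip\noindent{\it Step 6: clusters of runs.}
Let $\delta=\varepsilon_1/n$ and $\bar S_j=\delta\lfloor S_j/\delta\rfloor$. Surround run $j$ by the subset of the circle
$$U_j=\{\bar S_j+l\alpha+y\bmod1:\ l\in\Z,\ |l|\le4\tau_j/\Delta,\ |y|\le4\delta\}.$$
Join $j$ and $j'$ if $U_j$ meets $U_{j'}$, and call the connected components clusters. For a set $A$ of runs put $\tau(A)=\sum_{j\in A}\tau_j\ge|A|$. We claim that, with $\Pi$-probability at least $0.99$,
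\begin{equation}\label{clusters}
\sum_{\text{clusters }A}e^{\lambda\tau(A)/8}\le CT.
\end{equation}

Suppose that $j$ and $j'$ are joined. By \eqref{fg} and \eqref{tiny}, $Y_{i_j}-Y_{i_{j'}}$ is then within $10\delta$ of $l\alpha+\Z$ for some $|l|\le4(\tau_j+\tau_{j'})/\Delta$. Such numbers fill a fraction at most $C(\tau_j+\tau_{j'})\delta/\alpha\le C\varepsilon_1\tau_j\tau_{j'}/T$ of any interval of length $\alpha$.

Let $|A|=k$. The vector $(Y_{i_j})_{j\in A}$ has independent increments. The increment ending at $j$ contains the summand $D_j$, so its density $p$ has variation at most $\nu_j/\alpha$. This implies
$$\alpha\sum_{m\in\Z}\ \sup_{|y-m\alpha|\le\alpha}p(y)\le3\nu_j.$$
The law of the vector is therefore dominated by $\prod_{j\in A}3\nu_j$ times a mixture of uniform laws on cubes of side $\alpha$. Fix a tree on $A$, and integrate over each cube by removing one leaf at a time. The probability that all edges of the tree are present is at most
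$$(C\varepsilon_1/T)^{k-1}\prod_{j\in A}3\nu_j\tau_j^{\deg j}.$$
By Cayley's formula, the sum of $\prod_j\tau_j^{\deg j}$ over all trees is $\tau(A)^{k-2}\prod_j\tau_j$. Also $\tau(A)^{k-2}\le k!\,(8/\lambda)^ke^{\lambda\tau(A)/8}$. Summing over all sets $A$, we bound the expectation of the left side of \eqref{clusters} by
$$\sum_{k\ge1}(C\varepsilon_1/T)^{k-1}\Big(C\sum_j\nu_j\tau_je^{\lambda\tau_j/4}\Big)^k.$$
By \eqref{counts} this is at most $CT$ when $\varepsilon_1$ is small. Markov's inequality proves the claim.

The same computation, with $k=2$ and $n^{-3}$ in place of $\delta$, shows that two points $Y_i$ from different runs are within $n^{-3}$ modulo $1$ with probability at most $CT^2n^{-3}/\alpha\to0$. Points of the same run are separated by \eqref{A1}. So, with probability tending to one,
\begin{equation}\label{sep}
d(Z_i-Z_{i'})\ge n^{-3}/2\qquad\text{for all }i\ne i'.
\end{equation}

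\medskip\noindent{\it Step 7: a map which turns one set of runs into the other.}
Suppose that $\bar S$ satisfies \eqref{clusters}. Then every cluster has $\tau(A)\le C\log T$. Let $j_0$ be the first run of a cluster $A$. The set $U_A=\bigcup_{j\in A}U_j$ is covered by the arcs
$$\bar S_{j_0}+l\alpha+[-8\delta|A|,8\delta|A|],\qquad|l|\le8\tau(A)/\Delta.$$
These arcs are disjoint by \eqref{A1}. So each $x\in U_A$ has a well defined level $l(x)$, which is locally constant. Inside each $U_j$, the level increases by one under translation by $\alpha$.

Fix a smooth $\chi$ with $\I_{[-2,2]}\le\chi\le\I_{[-3,3]}$. Define $\chi_j$ to be zero outside $U_j$, and put $\chi_j(\bar S_j+l\alpha+y)=\chi(l\Delta/\tau_j)\chi(y/\delta)$ on $U_j$. Define a smooth periodic function $v$ by
$$v(x)=\Big(1-\prod_{j\in A}(1-\chi_j(x))\Big)W_{l(x)}(x),\qquad x\in U_A,$$
with $v=0$ outside the sets $U_A$. It depends on $S$ only through $\bar S$. By \eqref{orbit} and \eqref{tiny}, $\chi_j=1$ at every point $\Phi^l(S_j)$ of run $j$, and the level of this point is $l(S_j)+l$. Therefore
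$$(\id+v)(\Phi^lS_j)=\tilde\Phi^{l+l(S_j)}\Phi^{-l(S_j)}S_j=\tilde\Phi^l(S_j+v(S_j)).$$
With $S'_j=S_j+v(S_j)$, this says that
\begin{equation}\label{conj}
\tilde Z_i(S')=Z_i(S)+v(Z_i(S)),\qquad0\le i\le n.
\end{equation}
If \eqref{clusters} fails, put $v=0$ and $S'=S$.

We next bound $v$. The $m$-th derivatives of $\chi_j$ and of $\chi_j(\cdot+\alpha)-\chi_j$ are at most $C_1n^m$ and $C_1\Delta n^m$ respectively. Both functions vanish outside $U_j$. With \eqref{W} and Leibniz's rule we get, on $U_A$ and for $m\le\beta+1$,
$$|v^{(m)}(x)|+\Delta^{-1}|v^{(m)}(x+\alpha)-v^{(m)}(x)|\le C_1\tau(A)^{m+2}\eta n^{m-\beta}.$$
The left side vanishes outside the sets $U_A$, and $U_A$ has measure at most $C\tau(A)/T$. So \eqref{clusters} gives, for $m\le\beta+1$,
\begin{gather}
\|v^{(m)}\|_2+\Delta^{-1}\|v^{(m)}(\cdot+\alpha)-v^{(m)}\|_2\le C_1\eta n^{m-\beta},\label{v2}\\
\|v^{(m)}\|_\infty\le T^{-1/4}n^{m-\beta}.\label{vinf}
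\end{gather}

We now show that, under $\Pi$,
\begin{equation}\label{shift}
\TV(S',S)\le C\varepsilon_1+o(1).
\end{equation}
By \eqref{chain}, Lemma \ref{leminc} and $\|F''\|_2\le C$, the $j$-th partial derivative of the density of $\Pi$ is a measure of mass at most $C(\nu_j+\nu_{j+1})/\alpha$, where $\nu_{J+1}=0$. Let $\bar\Pi$ be obtained by averaging this density over each cube of the grid $\delta\Z^{J+1}$. Averaging one coordinate at a time gives
$$\TV(\Pi,\bar\Pi)\le C\frac\delta\alpha\sum_j\nu_j\le C\varepsilon_1.$$
Under $\bar\Pi$ and given $\bar S$, the function $v$ is fixed, and the $S_j$ are independent and uniform on intervals of length $\delta$. By \eqref{vinf}, the map $S\mapsto S'$ changes this conditional law by at most
$$C(J+1)\big(\|v\|_\infty/\delta+\|v'\|_\infty\big)\le C_1T^{3/4}n^{-s}\to0.$$
This proves \eqref{shift}.

\medskip\noindent{\it Step 8: hiding $v$ in $B$.}
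Fix $S$ satisfying \eqref{clusters} and \eqref{sep}. We apply Lemma \ref{lemG} with $z=Z(S)$ and $z'=\tilde Z(S')$. Let $\xi$ satisfy \eqref{bsup}, and put $x_i=B^{-1}(z_i)$. By \eqref{conj}, we need a short vector $t$ such that $t\cdot\psi=v\circ B$ at all the points $x_i$.

Let $v_0$ be the Fourier sum of $v$ up to frequency $n^4$, and let $\hat v_k$ denote the Fourier coefficients. We have $|e^{2\pi\ii k\alpha}-1|\ge4d_k$. By \eqref{v2}, the coefficients of $v_0$ in the first family have squared norm
$$\sum_{|k|\le n^4}|\hat v_k|^2/a_{|k|}^2\le C_1T\eta^2=C_1\varepsilon_2^2.$$
The remainder is
$$R=v\circ B-v_0=b\int_0^1v'(\id+yb)\,\de y+(v-v_0).$$
Use \eqref{bsup} and \eqref{vinf} for the first term. For the second, use $\|v^{(\beta+1)}\|_2\le n$ and the Cauchy--Schwarz inequality. This gives
$$\|R^{(m)}\|_\infty\le Cn^{m-\beta}\,\frac{\log n}n,\qquad m\le\beta.$$

Let $P_j$ be the orthogonal projection on the span of the $\varphi_{jk}$, and let $j_-$ and $j_+$ be the first and last scales in the second family. Write
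$$R=P_{j_-}R+\sum_{j_-<j\le j_+}(P_j-P_{j-1})R+(R-P_{j_+}R).$$
Polynomial reproduction gives $\|R-P_jR\|_\infty\le C2^{-j\beta}\|R^{(\beta)}\|_\infty$. So the term of scale $j$, for $j_-\le j\le j_+$, is a combination of the $\varphi_{jk}$ with coefficients at most $C2^{-j\beta}n^{-1}\log n$. Discard each $\varphi_{jk}$ whose support contains no $x_i$. At most $Cn$ remain at each scale.

By \eqref{sep}, a support at scale $j_+$ contains at most one $x_i$. Since $\sum_k\varphi_{j_+k}=1$, we can reproduce the value $(R-P_{j_+}R)(x_i)$ by adding it to the coefficients of the $\varphi_{j_+k}$ whose support contains $x_i$. The same observation shows that $\Psi(x)$ has rank $n+1$. Thus $R$ is interpolated exactly by the second family, with coefficients of squared norm at most
$$Cn\log n\cdot n^{1/2}\,(n^{-1}\log n)^2\to0.$$

Lemma \ref{lemG} therefore applies with $\vartheta=C_1\varepsilon_2$ and $\P(E^c)\to0$, uniformly in $S$. Under $\Pi$, the laws of $B^{-1}(Z(S))$ and $B^{-1}(\tilde Z(S'))$ are then within $0.01+C_1\varepsilon_2+o(1)$. By \eqref{shift} and \eqref{hell}, the law of $S'$ is within $C\varepsilon_1+C\varepsilon_2+o(1)$ of $\tilde\Pi$. Allowing for the failure of \eqref{counts}, we conclude that
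$$\TV(P_\omega,P_{\tilde\omega})\le0.02+C\varepsilon_1+C_1\varepsilon_2+o(1).$$
This gives \eqref{goal} and completes the proof.
\end{proof}

\begin{remark}\label{remA}
Condition \eqref{A} cannot simply be dropped. Let $L$ be known and $\alpha=1+e^{-n}$, so that $\rho_n\asymp n^{-s/(2s+1)}$. On a forward free step,
$$X_i-X_{i-1}-1=Le^{-n}\big(c(X_{i-1})+O(e^{-n/2})\big).$$
So $c$ is observed almost exactly at points whose gaps are at most $n^{-3/4}$ with probability tending to one. Linear interpolation then has $L^2$ error $O_P(n^{-3/4})=o_P(\rho_n)$.
\end{remark}

\section{Conclusion}
We have studied a telegraph process with constant switching rate and a periodic speed in the class $\cC$, observed exactly with a bounded mesh. The speed can be estimated at the rate \eqref{rate} whenever $n\Delta\to\infty$. Under \eqref{A} this rate is minimax, with no logarithmic gap. If $\Delta\to0$, the unknown speed does not affect the efficient estimation of $\lambda$.

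The rate is very sensitive to the choice of the mesh. It is $n^{-s/(2s+1)}$ for $\Delta=L$, while $\Delta=L(1+1/n)$ gives $n^{-s}$, which no bounded mesh can improve. We have not determined the minimax rate for all the meshes excluded by \eqref{A}. For them it lies between $n^{-s}$ and $\rho_n(\alpha)$.

\end{document}
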